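# Optimal Complexity of Stochastic Bilevel Optimization over Convex Domains with First-Order Oracles

Claude

*Autonomous unpublished manuscript*

## Abstract

Ji (2025) proved an $\Omega(\kappa^{5/2}\epsilon^{-4})$ lower bound for stochastic nonconvex-strongly-convex bilevel optimization over convex domains, and singled out the quadratic lower level as the first case whose optimal complexity should be found. We find this complexity, and the one for general lower levels, when the lower-level solution is an interior point, as it is in Ji's instance. The answer is $\Theta(\kappa^{9}\epsilon^{-7})$ for quadratic lower levels and $\Theta(\kappa^{13}\epsilon^{-8})$ for general ones. Both exceed the optimal unconstrained rate $\epsilon^{-6}$, although the lower-level constraint is never active. The rate $\epsilon^{-8}$ already occurs on the unit simplex. We also determine how the complexity falls as the lower-level solution moves away from the boundary, down to $\Theta(\kappa^6\epsilon^{-4})$ in the quadratic case. The lower bounds hold for all randomized algorithms. They are matched, without logarithmic factors, by methods that solve the adjoint system over the chords of the domain.

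## 1 Introduction

We study the problem

$$
\min_{x\in\mathcal X}H(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathcal Y}g(x,y). \tag{1}
$$

The sets $\mathcal X\subset\mathbb R^m$ and $\mathcal Y\subset\mathbb R^n$ are closed and convex. Both functions are smooth, and $g$ is strongly convex in $y$ with condition number $\kappa$. An algorithm observes noisy gradients at points of $\mathcal X\times\mathcal Y$ and must return an $\epsilon$-stationary point of $H$.

In this model, Ji (2025) showed that zero-respecting algorithms need $\Omega(\kappa^{5/2}\epsilon^{-4})$ calls. The hard instance has a quadratic lower level whose solution lies strictly inside a small box. Ji asked whether $\Omega(\epsilon^{-6})$ holds for standard oracles, and what the optimal complexity is for quadratic lower levels.

The first question has since been answered: without constraints, the optimal rate is $\epsilon^{-6}$ (Gu, Wu and Yang, 2026; Pan and Yang, 2026; Zhang et al., 2026). Those hard instances are not quadratic. For quadratic lower levels, the best lower bound we know of is $\Omega(\kappa^{9/2}\epsilon^{-4})$ (Chen, Ji and Zhang, 2026). The unconstrained exponent tends to $4$ as $g$ becomes smoother, so one would expect $\epsilon^{-4}$ for quadratics and $\epsilon^{-6}$ in general.

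Both expectations fail on convex domains. A constraint that never affects $y^*(x)$ still limits where $g$ can be measured. The relevant quantity is the *margin* $r$, a lower bound on the distance from $y^*(x)$ to the boundary of $\mathcal Y$. With all parameters other than $\kappa,\epsilon,r$ fixed, our contributions are as follows.

- **Quadratic setting.** For every $r\ge0$, the optimal complexity is
$$\Theta\Big(\frac{\kappa^6}{\epsilon^4}+\frac{\kappa^5}{\epsilon^3(r+\epsilon^2/\kappa^2)^2}\Big).$$
This is $\Theta(\kappa^9\epsilon^{-7})$ when no margin is promised, and $\Theta(\kappa^6\epsilon^{-4})$ when $r\ge\sqrt{\epsilon/\kappa}$.

- **General setting.** For $0\le r\le\epsilon/\kappa^2$, the optimal complexity is
$$\Theta\Big(\frac{\kappa^7}{\epsilon^4(r+\epsilon^2/\kappa^3)^2}\Big).$$
It runs from $\kappa^{13}\epsilon^{-8}$ down to $\kappa^{11}\epsilon^{-6}$, the known unconstrained upper bound.

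- **Implications.** No $O(\epsilon^{-6})$ guarantee is possible for (1), even with a quadratic lower level. The effect also appears on a standard domain: $\Omega(\epsilon^{-8})$ holds when $\mathcal X$ is a unit ball and $\mathcal Y$ is a high-dimensional unit simplex.

The exponents have a short explanation. A hypergradient of size $\epsilon$ guarantees a decrease of only $\epsilon^2$. To produce that decrease, $y^*$ has to move only $\epsilon^2$ along $\nabla_yf$, so $\mathcal Y$ may be that thin in this direction. Across such a domain, $\nabla_xg$ changes by $\epsilon^3$, and measuring the change takes $\epsilon^{-6}$ samples. A general lower level can force a new measurement at each of $\epsilon^{-2}$ steps. A quadratic one has a constant Jacobian, so it can force a new measurement only after $\nabla_yf$ has turned, which takes $\epsilon^{-1}$ steps.

## 2 Related Works

**Bilevel optimization algorithms.** Implicit differentiation methods use Hessian-vector products (Ghadimi and Wang, 2018; Ji, Yang and Liang, 2021). Fully first-order methods replace these by perturbed lower-level problems (Kwon et al., 2023) or finite differences (Yang, Xiao and Ji, 2023). Work on active lower-level constraints mostly uses KKT or Goldstein stationarity (Lu and Mei, 2024; Kornowski et al., 2024). In our setting $H$ stays smooth.

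**Upper bound analysis.** Without constraints, Chen, Ma and Zhang (2025) obtain $\widetilde O(\epsilon^{-6})$. Chen, Li, Chayti and Zhang (2025) obtain $\widetilde O(\kappa^{9+2/p}\epsilon^{-4-2/p})$ under $p$th-order smoothness, and Pan and Yang (2026) remove the logarithm at fixed $\kappa$. These methods may probe $g$ in every direction around $y^*(x)$. Our subroutine is a finite-difference method that does not need this freedom. In the quadratic case we combine it with the binary-tree summation of Dwork et al. (2010), which Asi et al. (2021) used for variance reduction.

**Lower bound analysis.** We follow the hidden-chain method of Carmon et al. (2020) and Arjevani et al. (2023). Bernoulli masking and smooth progress indicators come from the latter. Li et al. (2021) and Ji (2025) use bounded domains to control the variance. Ji (2025) and Chen, Ji and Zhang (2026) use the lower level to amplify $x$, and the second paper settles the deterministic quadratic case up to logarithms. Pan and Yang (2026) and Wu et al. (2026) prove that the exponent $4+2/p$ is optimal without constraints.

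Two constructions are closest to Section 5. Kwon, Kwon and Lyu (2024) take $g=(y-F(x))^2$ with an oracle that is reliable only within $O(\epsilon)$ of $y^*(x)$. Pan and Yang (2026) split a chain into a flat part and a bounded informative part, and send the latter through a scalar lower-level variable. We use both ideas. Each requires a nonlinear solution map, so the quadratic case needs a different mechanism.

## 3 Preliminaries

**Notations.** Norms are Euclidean or operator norms unless marked. We write $\mathbb B(R)$ for the closed ball of radius $R$ about the origin and $\mathcal P$ for projection. The letter $c$ and the symbols $O,\Omega,\Theta$ involve only numerical constants.

### 3.1 Function Class

**Definition 1.** Fix $L_f,L_g,\mu,G,\Delta>0$. For $\rho,r\ge0$, the class $\mathcal F(\rho,r)$ consists of problems (1), in all dimensions, with the following properties. Both domains contain the origin. Near $\mathcal X\times\mathcal Y$, $f$ is $C^1$ and $g$ is $C^2$. On $\mathcal X\times\mathcal Y$:

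1. $\nabla f$ is $L_f$-Lipschitz and $\|\nabla_yf\|\le G$.
2. $\|\nabla^2g\|\le L_g$ and $\nabla^2_{yy}g\succeq\mu I$.
3. $\nabla^2_{yx}g$ and $\nabla^2_{yy}g$ are $\rho$-Lipschitz.
4. $H(0)-\inf_{\mathcal X}H\le\Delta$ and $\|y^*(0)\|\le1$.
5. For every $x\in\mathcal X$, the point $y^*(x)$ is interior to $\mathcal Y$, and the ball of radius $r$ around it lies in $\mathcal Y$.

The *quadratic* class is $\mathcal F(0,r)$. Relative to Ji (2025), the substantive addition is item 5, which Ji's hard instance satisfies. Without it, $H$ need not be differentiable. Put

$$
\kappa=\frac{L_g}\mu,\qquad L=L_f+\frac{G\rho}\mu,\qquad L_h=4\kappa^2L,\qquad r_0=\frac{\epsilon^2}{\kappa^2LG},\qquad r_1=\frac{\epsilon}{\kappa L}.
$$

The Jacobian of $y^*$ is $J=-(\nabla^2_{yy}g)^{-1}\nabla^2_{yx}g$. It has norm at most $\kappa$ and is $(4\kappa^2\rho/\mu)$-Lipschitz. Hence $\nabla H=\nabla_xf+J^\top\nabla_yf$ is $L_h$-Lipschitz.

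### 3.2 Algorithm Class

**Definition 2.** A call to a stochastic first-order oracle at $(x,y)\in\mathcal X\times\mathcal Y$ returns the exact values of $f$ and $g$, and unbiased estimates of $\nabla f$ and $\nabla g$ with variance at most $\sigma^2$ each. Every call uses fresh randomness.

**Definition 3.** An algorithm knows the parameters and the domains. Its queries and its output $\hat x\in\mathcal X$ are arbitrary measurable functions of a random seed and the earlier answers.

Following Ji (2025), we measure stationarity by

$$
\mathcal G(x)=L_h\big\|x-\mathcal P_{\mathcal X}\big(x-\nabla H(x)/L_h\big)\big\|.
$$

Let $\mathsf N(\rho,r)$ be the least number of calls with which some algorithm guarantees $\mathbb E\,\mathcal G(\hat x)\le\epsilon$ for every problem in $\mathcal F(\rho,r)$ and every oracle. Throughout, we assume

$$
L_f\ge\mu,\qquad \kappa\ge8,\qquad \Delta L_f\le G^2,\qquad \sigma>0,\qquad \epsilon\le\epsilon_0. \tag{2}
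$$

The threshold $\epsilon_0>0$ depends only on $L_f,L_g,G,\rho,\Delta,\sigma$. It is independent of $\mu$ and $r$, so our bounds hold jointly in $\kappa,\epsilon,r$. The third condition plays the role of Ji's restriction on $\Delta$ and is used only for lower bounds.

## 4 Optimal Complexity in Quadratic Setting

The lemmas in the next two subsections are proved in Appendix B.

### 4.1 Useful Techniques for the Lower Bounds

**A chain with locks.** Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[\frac34,\infty)$. Let $\bar\psi=1-\psi$ and $\phi(t)=\int_{-\infty}^t\bar\psi(|u|/2)\,du$. Then $0\le\phi\le3$, $\phi'=1$ on $[-1,1]$, and $\phi'=0$ outside $[-2,2]$.

For lengths $\Lambda\ge6\lambda>0$ and $s\in\mathbb R^K$, define a staircase $Q$ and gates $\Gamma_j$ by

$$
Q(s)=-\sum_{j=1}^K\int_0^{s_j}\psi\Big(\frac{|t|}\lambda\Big)\bar\psi\Big(\frac t{2\Lambda}\Big)dt,\qquad
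\Gamma_j(s)=\bar\psi\Big(\frac{2s_j}\Lambda\Big)\,\bar\psi\Big(\sum_{i<j}\bar\psi(s_i/\Lambda)^2\Big).
$$

For $b\in\mathbb R^K$ and $k\in[0,1]^K$, let

$$
F(s;b,k)=Q(s)+\sum_{j=1}^K\Gamma_j(s)\big[b_j-\lambda k_j\phi(s_j/\lambda)\big]. \tag{3}
$$

Each coordinate starts on a plateau of $Q$, and the gates select the first unfinished one. It is pushed off its plateau only when its *key* $k_j$ is nonzero. Both $b_j$ and $k_j$ will depend on other variables, and descending along $b_j$ will turn the key on.

**Lemma 1.** There is a numerical constant $c_*\ge2$ for which the following hold. Parts (c) and (d) assume $\|b\|_\infty+3\lambda\le\Lambda/c_*$.

- (a) The gates take values in $[0,1]$, have disjoint closed supports, and satisfy $\|\nabla^i\Gamma_j\|\le c\Lambda^{-i}$ for $i\le3$. Also $|Q(s)|\le\|s\|_1$, $\|\nabla Q\|\le\sqrt K$, and $\|\nabla^iQ\|\le c\lambda^{1-i}$ for $i=2,3$.
- (b) Where $|s_j|<\lambda/2$, the staircase and all gates are locally constant in $s_j$. Where $|s_j|>2\Lambda$, we have $s_j\,\partial_{s_j}F\ge0$.
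- (c) $F(0;b,k)\le\Lambda/2$ and $F(s;b,k)\ge-2\Lambda K-\Lambda/2$.
- (d) If $\partial_{s_j}F>-\frac12$ for all $j$, then either $\min_js_j>\Lambda$, or some $j$ has $\Gamma_j(s)=1$ and $k_j<\frac12$.

**Stationarity on a ball.** Call a matrix $U$ *good* if $\|U^\top U-I\|\le0.01$. Given $0<h\le R/2$, call $z\in\mathbb B(R)$ *nearly stationary* for $\widetilde F$ if $\|z-\mathcal P_{\mathbb B(R)}(z-h\nabla\widetilde F(z))\|\le h/10$.

**Lemma 2.** Let $z$ be nearly stationary and $v=-\nabla\widetilde F(z)$.

- (a) If $\|v\|\ge0.4$, then $\langle v,z\rangle\ge0.9R\|v\|$.
- (b) Suppose $\widetilde F(z)=\Phi(U^\top z)$, where $U\in\mathbb R^{d\times K}$ is good, $R\ge3\Lambda\sqrt K$, and $s_j\partial_j\Phi(s)\ge0$ whenever $|s_j|>2\Lambda$. Then $\|\nabla\Phi(U^\top z)\|<\frac12$.

**Hidden vectors.** The next lemma handles exact function values and noisy gradients together.

**Lemma 3.** Let $v,\zeta_1,\dots,\zeta_N$ be independent $\mathcal N(0,I_d/d)$ vectors. In round $t$, an adaptive randomized procedure chooses $z_t\in\mathbb B(1)$ and observes $\langle v,z_t\rangle$. It then chooses $\theta_t\in\mathbb R$ and observes $\theta_tv+\zeta_t$. If $\sum_t\theta_t^2\le\chi$ always, then

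$$\mathbb E\max_{t\le N}\langle v,z_t\rangle^2\le\chi+N/d.$$

### 4.2 Useful Techniques for the Upper Bounds

The hypergradient requires $J^\top a=-B^\top A^{-1}a$, where $a=\nabla_yf$, $A=\nabla^2_{yy}g$ and $B=\nabla^2_{yx}g$. The domain may contain only very short segments in the direction $A^{-1}a$. We therefore solve the adjoint system over the set of available chords. The residual can be large in norm, but it has a small inner product with every chord. This suffices because every displacement of $y^*$ is itself a chord.

Fix $x\in\mathcal X$ and a compact convex set $\mathcal Z\subset\mathcal Y$, and put $\mathcal K=\mathcal Z-\mathcal Z$. Let $A,B$ be the Hessian blocks at a point of $\{x\}\times\mathcal Z$. Suppose the blocks stay within $\vartheta$ of $A,B$ on this set.

**Subroutine $\mathrm{Chord}(a;\alpha,\tau,\eta)$.** The inputs satisfy $\|a\|\le\alpha$, $\tau>0$ and $0<\eta\le\alpha$. Put $\nu=\mu\tau/\alpha$.

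1. Run projected SGD on $\frac12w^\top Aw-\nu\langle a,w\rangle$ over $\mathcal K\cap\mathbb B(\tau)$. To estimate $Aw$, write $w=y-y'$ with $y,y'\in\mathcal Z$ and subtract the noisy values of $\nabla_yg$ at the two points.
2. Write the output as $\hat w=y-y'$. Return a minibatch estimate $\hat m$ of $\big(\nabla_xg(x,y')-\nabla_xg(x,y)\big)/\nu$.

**Lemma 4.** There is a decomposition $a=Au+e$ with $\|u\|\le\alpha/\mu$ and $|\langle e,w\rangle|\le\alpha\tau$ for all $w\in\mathcal K$. If $\mathcal Z$ contains a ball of radius $\tau$, then $e=0$. The subroutine achieves

$$
\mathbb E\|\hat m+B^\top u\|\le2\kappa\Big(\eta+\frac{\vartheta\alpha}\mu\Big)
\quad\text{with}\quad
O\Big(\kappa\log\frac{2\alpha}\eta+\frac{\sigma^2\alpha^2}{\mu^2\tau^2\eta^2}\Big)\text{ calls.}
$$

**Outer loop.** For the upper bounds we use the scales

$$
\gamma=\frac\epsilon{60\kappa},\qquad\lambda=\frac\gamma L,\qquad\ell=\frac\lambda\kappa,\qquad\delta=\gamma\lambda,\qquad T=\Big\lceil\frac\Delta\delta\Big\rceil.
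$$

Start at $x_0=0$. For $t=0,\dots,T-1$:

1. Compute $\hat y_t\in\mathcal Y$ with $\mathbb E\|\hat y_t-y^*(x_t)\|^2\le\lambda^2$ by projected SGD.
2. Let $(p_t,a_t)$ be the average of $\lceil\sigma^2/\gamma^2\rceil$ estimates of $\nabla f(x_t,\hat y_t)$, with $a_t$ projected onto $\mathbb B(G)$.
3. Compute a vector $m_t$, specified later.
4. Let $x_{t+1}$ minimize $\langle p_t+m_t,\cdot\rangle$ over $\mathcal X_t=\{x'\in\mathcal X:\|x'-x_t\|\le\ell\}$.

Return a uniformly random one of $x_0,\dots,x_{T-1}$. For $x'\in\mathcal X_t$, write $d_x=x'-x_t$ and $d_y=y^*(x')-y^*(x_t)$. Note that $\|d_y\|\le\lambda$.

**Lemma 5.** Steps 1 and 2 take $O(\sigma^2/(\mu\lambda)^2)$ calls per iteration. The output satisfies $\mathbb E\,\mathcal G(\hat x)\le\epsilon$ provided that, for every $t$,

$$
\mathbb E\sup_{x'\in\mathcal X_t}\big|\langle a_t,d_y\rangle-\langle m_t,d_x\rangle\big|\le23\delta. \tag{4}
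$$

We will verify (4) using the following identity, which holds whenever $a=Au+e$:

$$
\langle a,d_y\rangle-\langle\hat m,d_x\rangle=\langle e,d_y\rangle+\langle u,Ad_y+Bd_x\rangle-\langle\hat m+B^\top u,d_x\rangle. \tag{5}
$$

### 4.3 Main Result: Matching Bounds for Quadratic Lower Levels

**Theorem 4.1.** Under (2), for every $r\ge0$,

$$
\mathsf N(0,r)=\Theta\left(\frac{\Delta\sigma^2}{L_g^2}\Big[\frac{L_f^3\kappa^6}{\epsilon^4}+\frac{L_fG\kappa^5}{\epsilon^3(r+r_0)^2}\Big]\right). \tag{6}
$$

In particular,

$$\mathsf N(0,0)=\Theta\Big(\frac{\Delta\sigma^2L_f^3G^3\kappa^9}{L_g^2\,\epsilon^7}\Big).$$

The lower bound holds even if $g$ is jointly quadratic, $\nabla f$ is exact, and the noise in $\nabla g$ is additive and Gaussian. The upper bound uses no function values.

Ji's bound is $\Omega\big(\Delta\sigma^2L_f^3\kappa^{5/2}/(L_g^2\epsilon^4)\big)$. The first term of (6) is its sharp form and is the cost of tracking $y^*$. The second term is the cost of applying $J^\top$.

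### 4.4 Proof of the Lower Bound

**Common setup.** This paragraph and the next also apply in Section 5.2. For the lower bounds we reset the scales to

$$
\gamma=\frac{100\epsilon}\kappa,\qquad\lambda=\frac{c_1\gamma}L,\qquad\beta=\frac{2\gamma}G,\qquad\bar\kappa=\frac\kappa4.
$$

Here $c_1$ is a large numerical constant, and constants written $c$ do not depend on it. Note that $\beta\lambda=\Theta(r_0)$. Each instance has $\mathcal X=\bar\kappa^{-1}\big(\mathbb B(R_1)\times\mathbb B(R_2)\big)$ with $R_1,R_2\ge\lambda$, and $H(x)=\gamma\widetilde F(z)$ at $z=\bar\kappa x$. With $h=\gamma\bar\kappa^2/L_h\le\lambda/2$,

$$\mathcal G(x)=\frac{25\epsilon}h\big\|z-\mathcal P_{\bar\kappa\mathcal X}(z-h\nabla\widetilde F(z))\big\|.$$

Thus $\mathcal G(x)\le2.5\epsilon$ makes both blocks of $z$ nearly stationary. The functions depend on matrices $U,V$ with independent $\mathcal N(0,I_d/d)$ columns, but the domains do not. The matrices are good with probability tending to one as $d\to\infty$. It suffices to show that, with probability at least $\frac12$, they are good and $\mathcal G(\hat x)>2.5\epsilon$. Some fixed good pair then gives $\mathbb E\,\mathcal G(\hat x)>\epsilon$.

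Each column enters $f$ and $g$ only through its inner product with one block of the query. In an oracle answer, it otherwise appears only as a term of a gradient, with a coefficient determined by the query, the inner products and the oracle's randomness. A call *exposes* the column if such a coefficient is nonzero. Append a last query with $z_1=\bar\kappa\hat x_1$. Let $\mathcal E$ be the event that, at every query, each column not exposed by an earlier call has inner product less than $\lambda/2$ in absolute value. Given all other columns, the run up to a column's first exposure can be simulated from inner products alone. Queries are bounded independently of $d$. So Lemma 3 with $\chi=0$, Markov's inequality and a union bound give $\mathbb P(\mathcal E)\to1$ as $d\to\infty$, uniformly over algorithms with a given number of calls.

**The two instances.** Let $K=\lfloor\Delta/(3\gamma\Lambda)\rfloor$, $R_1=3\Lambda\sqrt K$ and $R_2=\lambda$, with $\Lambda$ chosen below. Let $U,V\in\mathbb R^{d\times K}$ have columns $u_j,v_j$. Write $y=(z_1,z_2,w)$, $z=(z_1,z_2)$ and $s=U^\top z_1$. For $\omega\in\mathbb R^d$, define the keys

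$$
k_j(\omega)=\psi\big(\langle v_j,\omega\rangle/\lambda\big)\,\bar\psi\big(\|\omega\|^2/(4\lambda^2)\big).
$$

On the closed support of $k_j$, we have $\omega\ne0$ and $\langle v_j,\omega\rangle\ge\|\omega\|/4$.

*Instance I* is used when $r\le G/L_f$. Take $\Lambda=c_1G/L_f$, $x_2,z_2\in\mathbb R^d$, $w\in\mathbb R^K$ and $\omega=z_2$. Set

$$
\begin{aligned}
f&=\gamma F(s;0,k(z_2))-\frac G2\sum_j\Gamma_j(s)w_j,\\
g&=\mu\|z\|^2-2\mu\bar\kappa\langle z,x\rangle+\mu\|w-\beta V^\top z_2\|^2,\\
\mathcal Y&=\mathbb B(2R_1+r)\times\mathbb B(2\lambda+r)\times\mathbb B(2\beta\lambda+r).
\end{aligned}
$$

*Instance II* is used for every $r$. Take $\Lambda=5c_*\lambda$, $x_2,z_2\in\mathbb R^K$, $w\in\mathbb R^d$ and $\omega=w$. Set

$$
\begin{aligned}
f&=\gamma F(s;0,k(w))-\gamma\lambda\sum_j\Gamma_j(s)\big[\phi(z_{2,j}/\lambda)-\phi(0)\big],\\
g&=\mu\|y\|^2-2\mu\bar\kappa\big(\langle z,x\rangle+\langle w,Vx_2\rangle\big),\qquad\mathcal Y=\mathbb B(2R_1+r).
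\end{aligned}
$$

In both instances, the oracle adds $\sigma\zeta$ with $\zeta\sim\mathcal N(0,I_d/d)$ to $\nabla_\omega g$ and returns everything else exactly.

**Validation of the instances.** Let $U,V$ be good.

1. In Instance I, $\beta$ is small, so $\mu I\preceq\nabla^2_{yy}g\preceq3\mu I$, and the mixed block has norm $L_g/2$. In Instance II, $\nabla^2_{yy}g=2\mu I$, and the mixed block has norm at most $3L_g/4$. Since $\kappa\ge8$, both have $\|\nabla^2g\|\le L_g$.

2. The lower-level solution has $z=\bar\kappa x$, with $w=\beta V^\top z_2$ in Instance I and $w=Vz_2$ in Instance II. It is interior with margin $r$, and $y^*(0)=0$.

3. By Lemma 1(a), the terms of $f$ with a factor $\gamma$ have Hessian norm at most $c\gamma/\lambda=cL_f/c_1$ and gradient norm at most $c\gamma\sqrt K$. Moreover $\gamma^2K\le\Delta L_f/c_1\le G^2/c_1$. In the last term of Instance I we have $\|w\|\le2G/L_f$. That term has Hessian norm at most $cL_f/c_1$ and gradient norm at most $G/2+cG/c_1$. So item 1 of Definition 1 holds for large $c_1$.

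4. Substituting the solution gives $H(x)=\gamma F(U^\top z_1;b,k)$ at $z=\bar\kappa x$, where
$$b_j=-\langle a_j,z_2\rangle,\qquad k_j=\psi\big(\langle a_j',z_2\rangle/\lambda\big).$$
In Instance I, $a_j=a_j'=v_j$. In Instance II, $a_j$ is the $j$th basis vector and $a_j'=V^\top v_j$. In both, $\|b\|_\infty+3\lambda\le5\lambda\le\Lambda/c_*$. Lemma 1(c) bounds the initial gap by $3\gamma\Lambda K\le\Delta$.

**Stationarity requires finishing the chain.** Suppose $\mathcal G(x)\le2.5\epsilon$. Lemmas 1(b) and 2(b) give $\|\nabla_sF\|<\frac12$. If $\min_js_j\le\Lambda$, then Lemma 1(d) gives an index $j$ with $\Gamma_j(s)=1$ and $k_j<\frac12$.

All other gates vanish at $s$, so $v:=-\nabla_{z_2}\widetilde F=a_j+ta_j'$ for some $t\ge0$. Goodness gives $\|a_j-a_j'\|\le0.01$ and $\|a_j'\|\ge0.99$, so $\|v\|\ge0.98(1+t)$. By Lemma 2(a),

$$(1+t)\langle a_j',z_2\rangle+0.01\lambda\ \ge\ \langle v,z_2\rangle\ \ge\ 0.88(1+t)\lambda.$$

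Hence $\langle a_j',z_2\rangle>3\lambda/4$ and $k_j=1$, a contradiction. Therefore $\min_js_j>\Lambda$.

**Every key must be found.** Suppose the matrices are good, $\mathcal E$ holds, and $\mathcal G(\hat x)\le2.5\epsilon$. By the previous paragraph, every $u_j$ was exposed by one of the algorithm's $N$ calls. At its first exposure, $|s_j|<\lambda/2$. By Lemma 1(b), its coefficient is then $-\gamma\Gamma_j(s)k_j(\omega)$, so $k_j(\omega)\ne0$. Thus all the following events occur:

$$\mathcal O_j=\big\{\text{one of the $N$ queries has }\omega\ne0\text{ and }\langle v_j,\omega\rangle\ge\|\omega\|/4\big\}.$$

**The keys share one information budget.** At call $t$, the part of $\nabla_\omega g$ that involves $V$ is $V\theta_t$. In Instance I, $\theta_t=-2\mu\beta(w-\beta V^\top z_2)$. In Instance II, $\theta_t=-2\mu\bar\kappa x_2$. For good $V$ we have $\|\theta_t\|\le S$, where

$$S=c\mu\beta(r+\beta\lambda)\ \text{ in Instance I},\qquad S=2\mu\lambda\ \text{ in Instance II}.$$

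Let $\mathcal B_j$ be the event $\sum_{t\le N}\theta_{t,j}^2\le\sigma^2/128$. Consider a simulator that knows every column except $v_j$. At each query with $\omega\neq0$, it observes $\langle v_j,\omega/\|\omega\|\rangle$ and stops if this is at least $\frac14$. If it has not stopped, $k_j$ vanishes near $\omega$. The oracle answer can then be assembled from one observation of $(\theta_{t,j}/\sigma)v_j+\zeta_t$. The simulator also stops before the sum of these squared coefficients would exceed $1/128$.

On $\mathcal O_j\cap\mathcal B_j$, the simulator sees an inner product of at least $\frac14$. Lemma 3 therefore gives

$$\mathbb P(\mathcal O_j\cap\mathcal B_j)\le\tfrac18+16N/d.$$

Suppose $N\le K\sigma^2/(256S^2)$. For good $V$, at least $K/2$ of the events $\mathcal B_j$ hold. Apply Markov's inequality to the number of indices for which $\mathcal O_j\cap\mathcal B_j$ holds. The probability that $V$ is good and all $\mathcal O_j$ occur is at most $\frac14+32N/d$.

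Taking $d$ large proves $\mathsf N(0,r)=\Omega(K\sigma^2/S^2)$. For Instances II and I, this is respectively

$$
\Omega\Big(\frac{\Delta L_f}{\gamma^2}\cdot\frac{\sigma^2L_f^2}{\mu^2\gamma^2}\Big)
\qquad\text{and}\qquad
\Omega\Big(\frac{\Delta L_f}{\gamma G}\cdot\frac{\sigma^2G^2}{\mu^2\gamma^2(r+r_0)^2}\Big).
$$

These are the two terms of (6). When $r>G/L_f$, the first term dominates, so Instance II suffices. ∎

### 4.5 Proof of the Upper Bound

We return to the scales of Section 4.2. The blocks $A,B$ are constant, so $\vartheta=0$ and $Ad_y+Bd_x=0$. Take $\mathcal Z=\mathcal Y\cap\mathbb B(1+T\lambda+r)$. It contains a ball of radius $r$. It also contains $y^*(x')$ for every $x'\in\mathcal X_t$ and every $t$, so every $d_y$ lies in $\mathcal K$.

Let $\bar k$ be the least integer with $2^{\bar k}\gamma\ge G$. For $0\le k\le\bar k$, put

$$\alpha_k=2^{k+2}\gamma,\qquad\eta_k=2^{-(\bar k-k)/4}\gamma,\qquad\tau_k=\max\{r,\lambda\eta_k/\alpha_k\}.$$

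Write $\mathrm{Chord}_k$ for the subroutine with these parameters. If $2^{\bar k}$ divides $t$, set $m_t=\mathrm{Chord}_{\bar k}(a_t)$. Otherwise let $2^k$ be the largest power of two dividing $t$, and set

$$m_t=m_{t-2^k}+\mathrm{Chord}_k\big(\mathcal P_{\mathbb B(\alpha_k)}(a_t-a_{t-2^k})\big).$$

**Accuracy.** For a call at level $k$, Lemma 4 bounds the absolute value of (5) by $\lambda\eta_k+\ell\|\hat m+B^\top u\|$. This bound holds simultaneously at all later iterations, and its mean is at most $3\lambda\eta_k$.

Next consider the projections. Let $a_t^*=\nabla_yf(x_t,y^*(x_t))$. Then $\mathbb E\|a_t-a_t^*\|^2\le4\gamma^2$ and $\|a_t^*-a_{t-2^k}^*\|\le\alpha_k/2$. Put $Z=\|a_t-a_t^*\|+\|a_{t-2^k}-a_{t-2^k}^*\|$. The projection changes the increment by at most $(Z-\alpha_k/2)_+\le Z^2/(2\alpha_k)$, which has mean at most $2^{1-k}\gamma$.

Unrolling $m_t$ uses each level at most once, and the unprojected inputs sum to $a_t$. The left side of (4) is therefore at most

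$$\sum_{k=0}^{\bar k}\big(3\lambda\eta_k+2^{1-k}\gamma\lambda\big)\le23\delta.$$

**Cost.** Since $T\ge2^{\bar k}$ for small $\epsilon$, level $k$ is used at most $2T/2^k$ times. Also $\tau_k\ge\max\{r,\delta/(8G)\}=\Omega(r+r_0)$. The variance terms in Lemma 4 add up to

$$
O\Big(\frac{\sigma^2T}{\mu^2(r+r_0)^2}\sum_{k=0}^{\bar k}2^k\,2^{(\bar k-k)/2}\Big)=O\Big(\frac{\sigma^2TG}{\mu^2\gamma(r+r_0)^2}\Big).
$$

This is the second term of (6). Steps 1 and 2 cost $O(T\sigma^2/(\mu\lambda)^2)$, which is the first term. The logarithmic terms cost $O(T\kappa\log(\kappa/\epsilon))$ and are absorbed by the first term when $\epsilon\le\epsilon_0$. ∎

## 5 Optimal Complexity in General Setting

### 5.1 Main Result: Matching Bounds for General Lower Levels

**Theorem 5.1.** Assume (2) and $G\rho\ge\mu L_f$. For every $0\le r\le r_1$,

$$
\mathsf N(\rho,r)=\Theta\Big(\frac{\Delta\sigma^2LG^2\kappa^6}{L_g^2\,\epsilon^4(r+r_0)^2}\Big). \tag{7}
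$$

In particular,

$$\mathsf N(\rho,0)=\Theta\Big(\frac{\Delta\sigma^2L^3G^4\kappa^{10}}{L_g^2\,\epsilon^8}\Big).$$

The lower bound holds even if $\nabla f$ is exact.

When $L_f,L_g,G,\rho$ are fixed and positive, $L$ is of order $\kappa$. This gives the rate $\kappa^{13}\epsilon^{-8}$. For $r>r_1$, the upper bound at $r=r_1$ still applies. Its rate $\epsilon^{-6}$ agrees with the unconstrained lower bounds cited in Section 1.

The domains in our constructions shrink with $\epsilon$. High dimension has the same effect, because the unit simplex in $\mathbb R^n$ has width $n^{-1/2}$ in the all-ones direction.

**Theorem 5.2.** For suitable numerical values of $L_f,L_g,\mu,G,\rho,\Delta,\sigma$, every algorithm needs $\Omega(\epsilon^{-8})$ calls on the problems in $\mathcal F(\rho,0)$ with $\mathcal X=\mathbb B(1)$ and $\mathcal Y=\{y\ge0:\sum_iy_i\le1\}$.

The proof of Theorem 5.2 is in Appendix C.

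### 5.2 Proof of the Lower Bound

We use the common setup of Section 4.4. A chain of curvature $L$ is too curved to be placed in $f$. Placing all of it in $g$ would give $y^*$ too large a range for our third-derivative estimate. We therefore nest two chains, so that each key of a coarse chain is obtained by completing a short fine chain.

**The instance.** Put

$$M=\lceil L/L_f\rceil,\quad\Lambda=3c_*\lambda,\quad\lambda^\circ=M\lambda,\quad\Lambda^\circ=8c_*M\Lambda,\quad K=\Big\lfloor\frac\Delta{3\gamma\Lambda^\circ}\Big\rfloor.$$

Let $Q,\Gamma_i,F$ be the functions of Section 4.1 on $\mathbb R^M$ with lengths $(\lambda,\Lambda)$. Let $Q^\circ,\Gamma_j^\circ,F^\circ$ be those on $\mathbb R^K$ with lengths $(\lambda^\circ,\Lambda^\circ)$. For $\xi\in\mathbb R^M$, define

$$P(\xi)=-\lambda\sum_i\Gamma_i(\xi)\phi(\xi_i/\lambda),\qquad\pi(\xi)=\psi\Big(\frac1M\sum_i\psi(\xi_i/\lambda)\Big).$$

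Then $Q+P=F(\cdot\,;0,\mathbf1)$.

Let $U\in\mathbb R^{d\times K}$ and $V=[V_1,\dots,V_K]$ with $V_j\in\mathbb R^{d\times M}$. For $z_1,z_2\in\mathbb R^d$, write $s=U^\top z_1$ and $\xi^j=V_j^\top z_2$. Define $W=(W_1,W_2)$ by

$$
\begin{aligned}
W_1(z)&=\beta\sum_j\Gamma_j^\circ(s)\big[Q(\xi^j)-\lambda^\circ\pi(\xi^j)\phi(s_j/\lambda^\circ)\big],\\
W_2(z)&=\beta\sum_j\Gamma_j^\circ(s)P(\xi^j).
\end{aligned}
$$

With $R_1=3\Lambda^\circ\sqrt K$, $R_2=3\Lambda\sqrt M$ and $y=(z_1,z_2,w_1,w_2)$, the instance is

$$
\begin{aligned}
f&=\gamma Q^\circ(s)+\tfrac G2(w_1+w_2),\\
g&=\mu\|z\|^2-2\mu\bar\kappa\langle z,x\rangle+\mu\|w-W(z)\|^2,\\
\mathcal Y&=\mathbb B(2R_1)\times\mathbb B(2R_2)\times[-2\lambda,2\lambda]\times[-r-4\beta\lambda,\ r+4\beta\lambda].
\end{aligned}
$$

**Validation of the instance.** Let $U,V$ be good. We have $r\le r_1\le\lambda$. Since $\gamma L\le100\epsilon(L_f+G\rho/L_g)$, the number $\beta M$ is as small as we wish when $\epsilon\le\epsilon_0$.

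On $\mathcal Y$, we have $|Q(\xi^j)|\le\sqrt M\|\xi^j\|\le7M\Lambda$. The average inside $\pi$ has gradient norm at most $c/(\lambda\sqrt M)$. Its $i$th derivative is diagonal with norm at most $c/(M\lambda^i)$ for $i=2,3$. Hence the derivatives of orders $0,1,2,3$ of both $Q(\xi^j)$ and $\lambda^\circ\pi(\xi^j)$ are bounded by

$$cM\lambda,\qquad c\sqrt M,\qquad c/\lambda,\qquad c/\lambda^2.$$

The factors $\Gamma_j^\circ$ and $\phi(s_j/\lambda^\circ)$ have $i$th derivatives bounded by $c(M\lambda)^{-i}$, and the gates have disjoint supports. So $W_1/\beta$ obeys the same four bounds. Similarly, $|W_2|\le3\beta\lambda$ and $\|\nabla^iW_2\|\le c\beta\lambda^{1-i}$ for $i\le3$. These estimates give the following.

1. We have $|W_1|<\lambda$ and $\|w-W\|\le c\lambda$. The Hessian of $\frac12\|w-W\|^2-\frac12\|w\|^2$ has norm at most $c\beta\sqrt M\le\frac12$. Thus $\mu I\preceq\nabla^2_{yy}g\preceq3\mu I$ and $\|\nabla^2g\|\le L_g$.

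2. The third derivative satisfies
$$\|\nabla^3g\|\le c\mu\big[(1+\|\nabla W\|)\|\nabla^2W\|+\|w-W\|\,\|\nabla^3W\|\big]\le\frac{c\mu\beta}\lambda\le\frac{c\mu L}{c_1G}.$$
This is at most $\rho$ for large $c_1$, because $L\le2G\rho/\mu$.

3. We have $\|\nabla^2f\|\le c\gamma/\lambda^\circ\le L_f$. Also $\|\nabla_yf\|^2\le G^2/2+2\gamma^2K\le G^2$, since $\gamma^2K\le\Delta L_f/c_1$.

4. The solution $y^*(x)=(\bar\kappa x,W(\bar\kappa x))$ is interior with margin $r$, and $\|y^*(0)\|\le1$. The hyper-objective is
$$H(x)=\gamma F^\circ(s;b,k),\qquad b_j=(Q+P)(\xi^j),\quad k_j=\pi(\xi^j).$$
Here $\|b\|_\infty+3\lambda^\circ\le8M\Lambda=\Lambda^\circ/c_*$. By Lemma 1(c), the initial gap is at most $\Delta$.

The gradient $\nabla_zg$ contains the term $-2\mu(w_2-W_2)\nabla W_2$, whose norm is at most $S=c\mu\beta(r+\beta\lambda)$. The oracle multiplies this term by $\zeta/p$, where $\zeta\sim\mathrm{Bernoulli}(p)$ and $p=S^2/\sigma^2\le1$. Everything else is exact. The oracle is unbiased and has variance at most $\sigma^2$.

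**Stationarity requires finishing the coarse chain.** Suppose $\mathcal G(x)\le2.5\epsilon$ but $\min_js_j\le\Lambda^\circ$. As before, some $j$ has $\Gamma_j^\circ(s)=1$ and $\pi(\xi^j)<\frac12$. As a function of $z_2$, the function $\widetilde F$ is then a constant plus $\Phi(V_j^\top z_2)$, where

$$\Phi=Q+P-\lambda^\circ\phi(s_j/\lambda^\circ)\,\pi.$$

The function $\pi$ is locally constant in $\xi_i$ where $|\xi_i|>2\Lambda$, so Lemma 2(b) gives $\|\nabla\Phi(\xi^j)\|<\frac12$. Since $\pi$ is nondecreasing in each coordinate, $\partial_i(Q+P)\ge\partial_i\Phi>-\frac12$ for all $i$. All keys of the fine chain equal one, so Lemma 1(d) gives $\min_i\xi_i^j>\Lambda$. Then $\pi(\xi^j)=1$, a contradiction.

**Counting exposures.** Work on $\mathcal E$. If column $i$ of $V_j$ has not been exposed, then $|\xi_i^j|<\lambda/2$. By Lemma 1(b), the only local dependence on $\xi_i^j$ is through the term

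$$-\beta\lambda\,\Gamma_j^\circ(s)\,\Gamma_i(\xi^j)\,\phi(\xi_i^j/\lambda)$$

of $W_2$. At most one product $\Gamma_j^\circ(s)\Gamma_i(\xi^j)$ is nonzero. So a call exposes at most one new column of $V$, and does so only if $\zeta=1$.

At the first exposure of $u_j$, we have $|s_j|<\lambda/2$. Its coefficient can then be nonzero only if $\pi(\xi^j)>0$. This requires more than $M/2$ coordinates of $\xi^j$ to exceed $\lambda/2$, so more than $M/2$ columns of $V_j$ were exposed earlier.

For good matrices, an output with $\mathcal G(\hat x)\le2.5\epsilon$ therefore requires more than $KM/2$ calls with $\zeta=1$. If $N\le KM/(8p)$, Markov's inequality bounds the probability of this by $\frac14$. Taking $d$ large gives

$$
\mathsf N(\rho,r)=\Omega\Big(\frac{KM}p\Big)=\Omega\Big(\frac{\Delta L}{\gamma^2}\cdot\frac{\sigma^2G^2}{\mu^2\gamma^2(r+r_0)^2}\Big),
$$

which is (7). ∎

### 5.3 Proof of the Upper Bound

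Use the outer loop and scales of Section 4.2. Strengthen step 1 to $\mathbb E\|\hat y_t-y^*(x_t)\|^2\le(\lambda\gamma/G)^2$. In step 3, take

$$\mathcal Z=\{y\in\mathcal Y:\|y-\hat y_t\|\le2\lambda\},\qquad\tau=\max\{\min\{r,\lambda\},\delta/G\},$$

and set $m_t=\mathrm{Chord}(a_t;G,\tau,\gamma)$. Let $A,B$ be the Hessian blocks at $(x_t,\hat y_t)$, so that $\vartheta=2\rho\lambda$. We bound the three terms of (5) uniformly over $\mathcal X_t$.

*First term.* Suppose $\|\hat y_t-y^*(x_t)\|\le\lambda$. Then $d_y\in\mathcal K$, and $\mathcal Z$ contains a ball of radius $\min\{r,\lambda\}$. By Lemma 4, either $e=0$ or $|\langle e,d_y\rangle|\le G\tau=\delta$. The opposite event has probability at most $\gamma^2/G^2$, and $\|e\|\le2\kappa G$ always. Since $\kappa\gamma\le G$, the mean is at most $3\delta$.

*Second term.* The gradient $\nabla_yg$ vanishes at $(x_t,y^*(x_t))$ and at $(x',y^*(x'))$. Integrating the Hessian between these points gives

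$$\|Ad_y+Bd_x\|\le2\rho\lambda\big(\|\hat y_t-y^*(x_t)\|+2\lambda\big).$$

As $\|u\|\le G/\mu$, the mean is at most $6G\rho\lambda^2/\mu\le6\delta$.

*Third term.* By Lemma 4, the mean is at most $2\kappa\ell(\gamma+2\rho\lambda G/\mu)\le6\delta$.

Thus (4) holds. Since $\tau\le\lambda$, Lemma 4 and Lemma 6 of Appendix B show that each iteration takes $O\big(\sigma^2G^2/(\mu\tau\gamma)^2\big)$ calls. Logarithmic terms are absorbed as before. For $r\le r_1$ we have $\tau=\Theta(r+r_0)$, and multiplying by $T$ gives (7). ∎

## 6 Conclusion

We determined the stochastic first-order complexity of bilevel optimization over convex domains with interior lower-level solutions. It is $\Theta(\kappa^9\epsilon^{-7})$ for quadratic lower levels and $\Theta(\kappa^{13}\epsilon^{-8})$ for general ones. The familiar rates $\epsilon^{-4}$ and $\epsilon^{-6}$ return once there is enough room to probe around the lower-level solution, and our bounds say how much room is needed.

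# Appendix

## A Limitations and Future Work

Our upper bounds use interiority. They do not cover problems whose lower-level constraint is active while $H$ remains smooth. They count oracle calls only: projecting onto the chord set is a convex problem over a known domain, and we have not optimized its arithmetic cost. The lower bounds need high dimension and one query per sample. Fixed dimension and reusable samples may allow better rates. We also leave open the range $0<G\rho<\mu L_f$ between Theorems 4.1 and 5.1.

## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 1

(a) Let $\Sigma_j=\sum_{i<j}\bar\psi(s_i/\Lambda)^2$. On the closed support of $\Gamma_j$, we have $s_j\le3\Lambda/8$ and $\Sigma_j\le3/4$. The first inequality forces $\Sigma_{j'}\ge1$ for $j'>j$, so the supports are disjoint.

We have $\|\nabla\Sigma_j\|\le c\sqrt{\Sigma_j}/\Lambda$. The second and third derivatives of $\Sigma_j$ and $Q$ are diagonal tensors, whose norms equal their largest absolute entries. The chain rule gives the bounds on the gates. The remaining bounds follow from $|\partial_jQ|\le1$ and the definition of $Q$.

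(b) The gates are locally constant in $s_j$ outside $[\Lambda/4,\Lambda]$, and $\partial_jQ=0$ for $|s_j|<\lambda/2$. For $s_j>2\Lambda$ we have $\partial_{s_j}F=0$. For $s_j<-2\Lambda$ we have $\partial_{s_j}F=-1$.

(c) We have $Q(0)=0$ and $Q\ge-2\Lambda K$. The gated sum has absolute value at most $\Lambda/c_*\le\Lambda/2$.

(d) Differentiating $\phi$ contributes a nonpositive term. Differentiating the gates contributes at most $c/c_*\le\frac12$, if $c_*$ is large enough. Hence $\partial_{s_j}F\le\partial_jQ+\frac12$.

Now $\partial_jQ=-1$ when $s_j\le-\lambda$ or $\lambda\le s_j\le\Lambda$. So every $s_j$ lies in $(-\lambda,\lambda)\cup(\Lambda,\infty)$. If some coordinate lies in the first interval, let $j$ be the first such index. Near $s$, we have $\Gamma_j=1$ and all other gates vanish. Thus $-\frac12<\partial_{s_j}F\le-k_j$. ∎

### B.2 Proof of Lemma 2

(a) Let $z^+=\mathcal P_{\mathbb B(R)}(z+hv)$ and $e=(z^+-z)/h$. Then $\|e\|\le0.1\le\|v\|/4$, so $v-e$ is a nonzero outward normal at $z^+$. Hence $\|z^+\|=R$, and the angle between $v$ and $z^+$ is at most $\arcsin\frac14$. It follows that

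$$\langle v,z\rangle\ge\|v\|\big(R\sqrt{15}/4-h/10\big)\ge0.9R\|v\|.$$

(b) Let $s=U^\top z$. Goodness gives $\|v\|\ge0.99\|\nabla\Phi(s)\|$. The sign condition gives

$$\langle v,z\rangle=-\langle\nabla\Phi(s),s\rangle\le2\Lambda\sqrt K\,\|\nabla\Phi(s)\|.$$

If $\|\nabla\Phi(s)\|\ge\frac12$, this contradicts (a), since $0.9\cdot3\cdot0.99>2$. ∎

### B.3 Proof of Lemma 3

Condition on the procedure's seed. By induction over the observations, the posterior of $v$ is Gaussian with covariance $\Pi/\big(d(1+\sum_t\theta_t^2)\big)$. Here $\Pi$ projects onto the orthogonal complement of the vectors $z_t$ chosen so far. Indeed, an exact observation removes at most one direction, and a noisy one adds $d\theta_t^2$ to the precision in every remaining direction.

Let $\bar v$ be the final posterior mean. Every $\langle v,z_t\rangle$ has been observed, so it equals $\langle\bar v,z_t\rangle$. Therefore

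$$\mathbb E\max_t\langle v,z_t\rangle^2\le\mathbb E\|\bar v\|^2=1-\mathbb E\|v-\bar v\|^2\le1-\frac{d-N}{d(1+\chi)}\le\chi+\frac Nd.\qquad∎$$

### B.4 A Standard Estimate for Projected SGD

**Lemma 6.** Let $\varphi$ have Hessian between $\mu I$ and $L_gI$ on a closed convex set containing $0$. Let its minimizer $w^*$ on that set satisfy $\|w^*\|\le D$. Suppose the gradient estimates have conditional bias at most $b$ and variance at most $2\sigma^2$. For $0<\eta\le D$, projected SGD finds $\hat w$ with $\mathbb E\|\hat w-w^*\|^2\le b^2/\mu^2+\eta^2$ in

$$O\Big(\kappa\log\frac{2D}\eta+\frac{\sigma^2}{\mu^2\eta^2}\Big)\text{ steps.}$$

*Proof.* An exact gradient step of size $h\le1/L_g$ contracts distances by $1-h\mu$, and $w^*$ is a fixed point of the projected step. Let $E_i=\mathbb E\|w_i-w^*\|^2-b^2/\mu^2$. Convexity of the square gives

$$E_{i+1}\le(1-h\mu)E_i+2h^2\sigma^2.$$

Start from $0$ and take $N$ steps with $h=1/L_g$. This gives $E\le e^{-N/\kappa}D^2+2\sigma^2/(\mu L_g)$. Then take $N$ steps with $h=2/(\mu t)$ for $t=2\kappa,2\kappa+1,\dots$. Since $(t-1)/t^2\le1/(t+1)$, induction shows that $E\le e^{-N/\kappa}D^2+8\sigma^2/(\mu^2t)$ before the step indexed by $t$. Choose $N$ so that both terms are at most $\eta^2/2$ at the end. ∎

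### B.5 Proof of Lemma 4

Let $w^*$ minimize $\frac12w^\top Aw-\nu\langle a,w\rangle$ over $\mathcal K$. Put $u=w^*/\nu$ and $e=a-Au$. Optimality says that $\langle e,w\rangle\le\langle e,w^*\rangle$ for all $w\in\mathcal K$.

Taking $w=0$ gives $\mu\|w^*\|^2\le\nu\alpha\|w^*\|$. So $\|w^*\|\le\tau$ and $\|u\|\le\alpha/\mu$. Since $\mathcal K$ is symmetric,

$$|\langle e,w\rangle|\le\langle e,w^*\rangle\le\langle a,w^*\rangle\le\alpha\tau.$$

If $\mathcal Z$ contains a ball of radius $\tau$, then $\mathcal K$ contains the unconstrained minimizer $\nu A^{-1}a$, and $e=0$.

The point $w^*$ is also the minimizer over $\mathcal K\cap\mathbb B(\tau)$. On that set, both gradient differences have bias at most $\vartheta\tau$ and variance at most $2\sigma^2$. Lemma 6, with $D=\tau$ and accuracy $\nu\eta/\mu=\tau\eta/\alpha$, gives

$$\mathbb E\|\hat w-w^*\|\le(\vartheta\tau+\nu\eta)/\mu$$

within the stated budget. A minibatch of $\lceil2\sigma^2/(\nu\eta)^2\rceil$ pairs gives $\mathbb E\|\nu\hat m+B^\top\hat w\|\le\vartheta\tau+\nu\eta$. Since $\|B\|\le L_g$,

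$$\mathbb E\|\hat m+B^\top u\|\le(1+\kappa)(\eta+\vartheta\tau/\nu)\le2\kappa(\eta+\vartheta\alpha/\mu).\qquad∎$$

### B.6 Proof of Lemma 5

We have $\|y^*(x_t)\|\le1+T\lambda$. By Lemma 6, step 1 takes $O\big(\kappa\log(\kappa/\epsilon)+\sigma^2/(\mu\lambda)^2\big)$ calls. The second term is at least $\sigma^2L_f^2\kappa^4/(L_g^2\epsilon^2)$, so it dominates for $\epsilon\le\epsilon_0$. It also covers step 2, because $\gamma=L\lambda\ge\mu\lambda$.

The pair $(p_t,a_t)$ estimates $\nabla f(x_t,y^*(x_t))$ with root mean square error at most $L_f\lambda+\gamma\le2\gamma$. Also $\|(d_x,d_y)\|\le\sqrt2\lambda$. Define

$$D_t=\sup_{x'\in\mathcal X_t}\big|H(x')-H(x_t)-\langle p_t+m_t,d_x\rangle\big|.$$

Taylor's inequality for $f$ and (4) give $\mathbb E D_t\le(1+2\sqrt2+23)\delta\le27\delta$. By step 4,

$$H(x_{t+1})\le\min_{\mathcal X_t}H+2D_t.$$

Let $q=\mathcal P_{\mathcal X}(x_t-\nabla H(x_t)/L_h)-x_t$. The projection inequality gives $\langle\nabla H(x_t),q\rangle\le-\mathcal G(x_t)\|q\|$. If $\|q\|\ge\ell$, compare with the feasible point $x_t+\ell q/\|q\|$. Otherwise compare with $x_t$. In both cases,

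$$\min_{\mathcal X_t}H\le H(x_t)-\ell\,\mathcal G(x_t)+L_h\ell^2.$$

Since $L_h\ell^2=4\delta$ and $\Delta/T\le\delta$, summing over $t$ gives

$$\mathbb E\,\mathcal G(\hat x)\le\frac{(1+4+54)\delta}\ell=\frac{59}{60}\,\epsilon.\qquad∎$$

## C Proof of Theorem 5.2

**The instance.** For small $\epsilon$, put

$$\gamma=\lambda=25\epsilon,\qquad\Lambda=3c_*\lambda,\qquad K=\Big\lfloor\frac1{9\Lambda^2}\Big\rfloor,\qquad n=\Big\lfloor\frac1{25\gamma^4}\Big\rfloor.$$

Let $\mathcal X$ be the unit ball of $\mathbb R^d$, let $\mathcal Y$ be the unit simplex of $\mathbb R^n$, and let $e=\mathbf1/\sqrt n$. Draw $U\in\mathbb R^{d\times K}$ with independent $\mathcal N(0,I_d/d)$ columns, and write $s=U^\top x$. Define

$$W(x)=\gamma\lambda\Big(4-\sum_j\Gamma_j(s)\phi(s_j/\lambda)\Big)\in[\gamma^2,4\gamma^2],$$

$$f(x,y)=\gamma Q(s)+\langle e,y\rangle,\qquad g(x,y)=\tfrac12\|y-W(x)e\|^2.$$

**Validation of the instance.** Let $U$ be good. The point $W(x)e$ has positive coordinates that sum to at most $4\gamma^2\sqrt n\le\frac45$. It is therefore interior to $\mathcal Y$ and equals $y^*(x)$. Hence

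$$H(x)=\gamma F(s;0,\mathbf1)+4\gamma^2.$$

By Lemma 1(c), the initial gap is at most $3\gamma\Lambda K\le1$. Lemma 1(a) gives $\|\nabla W\|\le c\gamma$, $\|\nabla^2W\|\le c$ and $\|\nabla^2f\|\le c$. Also $\|\nabla_yf\|=1$, $\nabla^2_{yy}g=I$ and $\nabla^2_{yx}g=-e\nabla W^\top$. So the instance belongs to $\mathcal F(\rho,0)$ with $\mu=\Delta=1$ and numerical values of $L_f,L_g,G,\rho$, which can be chosen to satisfy (2).

On the simplex, $0\le\langle e,y\rangle\le n^{-1/2}\le c\gamma^2$. Thus

$$\nabla_xg=\big(W(x)-\langle e,y\rangle\big)\nabla W(x)$$

has norm at most $S=c\gamma^3$. The oracle multiplies this block by $\zeta/p$, where $\zeta\sim\mathrm{Bernoulli}(p)$ and $p=S^2\le1$. Everything else is exact. The oracle is unbiased and has variance at most $\sigma^2=1$.

**Counting exposures.** Append $\hat x$ as a last query, and define $\mathcal E$ as in Section 4.4. Again $\mathbb P(\mathcal E)\to1$ as $d\to\infty$. On $\mathcal E$, Lemma 1(b) shows that a column $u_j$ not yet exposed has coefficient zero in $\nabla f$. Its coefficient in the estimate of $\nabla_xg$ is a multiple of $\zeta\,\Gamma_j(s)$. So each call exposes at most one new column, and does so only if $\zeta=1$.

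Suppose $U$ is good and $\mathcal G(\hat x)\le2.5\epsilon$. Then $\hat x$ is nearly stationary for $F(U^\top\cdot\,;0,\mathbf1)$ with $h=\gamma/L_h\le\frac12$. Since $3\Lambda\sqrt K\le1$ and all keys equal one, Lemmas 2(b) and 1(d) give $\min_js_j>\Lambda$. On $\mathcal E$, all $K$ columns must therefore have been exposed.

If $N\le K/(4p)$, the probability of at least $K$ calls with $\zeta=1$ is at most $\frac14$. For large $d$, with probability at least $\frac12$, the matrix $U$ is good and $\mathcal G(\hat x)>2.5\epsilon$. Some fixed good $U$ then gives $\mathbb E\,\mathcal G(\hat x)>\epsilon$. Hence every algorithm needs more than $K/(4p)=\Omega(\epsilon^{-8})$ calls. ∎
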